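# Generic identifiability of mixed networks on planar meshes: three ports locally, four ports globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed networks combine symmetric diffusive couplings with directed links, such as controllers. Their identification theory assumes that all nodes are measured and that the locations of the links are known. We remove both assumptions for planar meshes with generic parameters. In our setting, all nodes have dynamics of the same finite order $n$, the couplings have lower order, and the links are proper rational functions with feedthrough only in parallel with a coupling. Only a few nodes, the ports, are excited and measured.

If the coupling graph is planar and 3-connected, three ports on one face determine the parameters of a given structure up to finitely many possibilities and the scale of the hidden nodes. If the graph is a 4-connected planar triangulation, or more generally a 4-connected triangular mesh, four ports on two adjacent triangles determine the network among all models with no more parameters. This includes the number of hidden nodes, the topology, and the locations and dynamics of the links, up to the numbering and scale of the hidden nodes and the orientation of the feedthroughs. For $n=1$, the two statements hold if and only if each hidden node reaches the ports along one, respectively two edge-disjoint, paths of couplings without feedthrough. For these classes of graphs, the numbers three and four cannot be lowered.

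*Keywords:* System identification; Dynamic networks; Diffusive couplings; Identifiability; Hidden nodes; Planar graphs

## 1 Introduction

A basic question in the identification of dynamic networks is which nodes have to be excited and measured. For directed networks whose modules have unrestricted order, this question has led to rank conditions and path-based conditions [13, 21]. It has also led to a limitation: every node must be excited or measured [1]. In large physical networks, most nodes can be neither.

Physical networks have more structure than general directed networks, because their components are symmetric and of low order. Kivits and Van den Hof built a polynomial identification framework on these properties [14] and studied it under partial instrumentation [15]. In [16], they added directed links, which gives *mixed networks*. They list the selection of measured and excited signals among the objectives for such networks. Their results concern the situation in which all nodes are measured and the locations of the links are known.

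Hidden nodes are well understood in chains, which can be recovered from one end [10]. For general undirected networks with known topology, it suffices to access a zero forcing set [3, 20]. For a square lattice, this takes as many nodes as a full side. Blåsten et al. [2] also recover an unknown graph from spectral data, under a condition that uses whole sides of a lattice as the boundary. Static measurements [4] give only quadratically many equations in the number of accessible nodes. In each case, the instrumentation of a two-dimensional lattice grows with its size, and directed links are excluded. Moreover, very different networks can produce the same partial measurements [9], and generic local identifiability need not imply global identifiability [12].

The objective of this paper is to show that a fixed number of ports suffices for planar mixed networks of any size, provided that they are sufficiently connected and have generic parameters. Theorem 1 characterises local identifiability from three ports on a face of a 3-connected planar graph. Theorem 2, the main result, characterises global identifiability from four ports of a 4-connected triangular mesh. In Theorem 2, the competing models may have any number of nodes, any graph, and links at any location, as long as they have no more parameters than the true network. To our knowledge, both results are new even without directed links.

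Several ideas come from other fields. Theorem 1 combines Schnyder woods [6, 7, 18] with a weak-coupling limit, in the spirit of tropical rank bounds [5]. Theorem 2 is inspired by two results in rigidity theory: vertex-redundant rigidity implies global rigidity [19], and generic unlabelled measurements can determine a graph [11]. Its node-by-node induction resembles zero forcing [3, 20].

Section 2 illustrates the problem. Section 3 defines the models and Section 4 the identification problem. Section 5 contains the identifiability results and Section 6 a consistency result. Sections 7 and 8 give a discussion and conclusions. The longer proofs are in the appendices.

The following notation is used. The Laplace variable is $s$. The submatrix of $X$ with rows $\mathcal I$ and columns $\mathcal J$ is $X_{\mathcal I\mathcal J}$, and $e_k$ is a unit vector. Graphs are simple, and $\mathcal G-i$ is the graph $\mathcal G$ without node $i$. A prime always refers to a second model.

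## 2 Physical networks with hidden nodes

Consider $L$ masses that are interconnected by springs and dampers and equipped with controllers:
$$
(M_ds^2+Ds+K)\,w=Br+G(s)\,w. \tag{1}
$$
Here $M_d$ is diagonal, $D$ and $K$ are symmetric and sparse, and $G(s)$ contains the controllers. Forces $r$ are applied to a few masses, and only the positions of those masses are measured.

Two ambiguities are unavoidable. First, the position of a hidden mass can be rescaled, together with its force balance. We therefore normalise the hidden masses to one. Second, if $G=0$, any orthogonal transformation of the normalised hidden positions preserves the measured behaviour. Such a transformation typically makes $D$ and $K$ dense. The question is thus whether the true network is the only explanation of the data with so few parameters.

A count suggests what may be possible. For $G=0$, each of the $2L$ modes provides one pole and one amplitude per port. A planar triangulation has $3L-6$ couplings and hence about $8L$ parameters. Three ports provide just enough numbers.

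## 3 Network models

**Definition 1 (Structure).** A *structure* $\Sigma$ of order $n\ge1$ consists of:

1. A connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $L$ nodes, whose edges are called *couplings*.
2. A nonempty set $\mathcal S\subseteq\mathcal V$ of *ports*. The other nodes are *hidden*.
3. A set $\mathcal D\subseteq\mathcal E$ of couplings, each with an orientation. The couplings outside $\mathcal D$ are called *reciprocal*.
4. An integer $n_{jk}\ge0$ for each ordered pair of distinct nodes.

**Definition 2 (Mixed network model).** A *model* $M$ with structure $\Sigma$ is given by
$$
\Upsilon(s)\,w=Br,\qquad \Upsilon(s):=A(s)-G(s), \tag{2}
$$
where $B$ consists of the unit vectors of the ports, and:

1. $A(s)$ is a real symmetric polynomial matrix. Each $a_{jj}$ has degree $n$ and is monic if $j$ is hidden. For $j\ne k$, $a_{jk}$ has degree at most $n-1$ and is zero if $jk\notin\mathcal E$.
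2. $G(s)$ is real, rational and proper, with zero diagonal. The feedthrough $G_{jk}(\infty)$ is zero unless $\mathcal D$ contains the coupling $jk$, oriented from $k$ to $j$. The strictly proper part of $G_{jk}$ has a monic denominator of degree $n_{jk}$.

The free coefficients form a vector $\theta$ of dimension
$$
N=n(L+|\mathcal E|)+|\mathcal S|+|\mathcal D|+2\sum_{j\ne k}n_{jk}. \tag{3}
$$

This is a continuous-time version of the model in [16], with a diagonal leading coefficient. Order one covers thermal and consensus networks, and order two covers (1). Strictly proper links may connect any two nodes, in both directions. They play no role in the planarity conditions below.

**Remark 3 (Physical scale).** The diffusive character of the couplings can restore the scale of the hidden nodes. If no hidden node has a static connection to the ground, the hidden rows of the physical matrix $A(0)$ sum to zero. In the normalised model, the vector $d$ of scale factors then satisfies $(A(0)d)_j=0$ for all hidden $j$, with $d_j=1$ at the ports. Generically, these equations determine $d$, including its signs.

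## 4 Identification

Only the ports are excited and measured. The available information is the transfer function
$$
T(s):=B^{\top}\Upsilon^{-1}(s)B. \tag{4}
$$
We call a model *generic* if the entries of $\theta$ are algebraically independent over $\mathbb Q$. Lebesgue-almost all models with a given structure are generic.

**Definition 4 (Local identifiability).** A structure is *locally identifiable* if every generic model with this structure shares its transfer function with only finitely many models with the same structure.

By the constant rank theorem and the Jacobian criterion for algebraic independence, this is equivalent to each of the following properties of a generic model:

- The derivatives $\partial T/\partial\theta_1,\dots,\partial T/\partial\theta_N$ are linearly independent over $\mathbb C$.
- The entries of $\theta$ are algebraic over the field generated by the Markov parameters of $T$.

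These two properties then also hold for generic complex $\theta$.

Two models are *equivalent* if, after renumbering the hidden nodes, $\Upsilon'=C\Upsilon C$ for a diagonal matrix $C$ with entries $\pm1$ that equal $1$ at the ports.

**Definition 5 (Global identifiability).** A structure with $N$ parameters is *globally identifiable* if the following holds for every generic model $M$ with this structure. If $M'$ is any model with the same order, the same ports and at most $N$ parameters, and if $T'=T$, then $M'$ is equivalent to $M$.

The structure of $M'$ is otherwise free, and $M'$ is not assumed to be generic. For a generic model, $\Upsilon$ reveals the graph, the strictly proper parts of all links, and the couplings that carry a feedthrough. It does not reveal the orientation of a feedthrough. Indeed, a gain $g$ from $k$ to $j$ equals a gain $-g$ from $j$ to $k$ together with a change of $a_{jk}$. This ambiguity remains even if all nodes are measured.

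## 5 Network identifiability

### 5.1 Local identifiability

We start with a condition that applies to arbitrary graphs.

**Definition 6 (Geodesic cover).** The pair $(\mathcal G,\mathcal S)$ has a *geodesic cover* if the couplings can be given positive lengths such that each coupling lies on a path that is the unique shortest path from some node to some port.

**Proposition 7 (Local identifiability).** *A structure is locally identifiable if the following conditions are satisfied:*

1. *$(\mathcal G,\mathcal S)$ has a geodesic cover.*
2. *Every hidden node is joined to a port by a path of reciprocal couplings.*

**Proof.** See Appendix A. ∎

If the couplings are weak, each mode is concentrated at one node and reaches each port mainly along a shortest path. Condition (1) ensures that every coupling is seen in this way. Condition (2) separates the feedthroughs from the couplings. Weak coupling is only a device in the proof, and the conclusion holds for almost all parameter values.

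**Theorem 1 (Three ports).** *Let $\mathcal G$ be planar and 3-connected, and let $\mathcal S$ contain three nodes of one face. The structure is locally identifiable if and only if at least one of the following conditions is satisfied:*

1. *$n\ge2$.*
2. *Every hidden node is joined to a port by a path of reciprocal couplings.*

**Proof.** See Appendix A. ∎

**Example 8 (Square lattice).** Subdividing an edge preserves a geodesic cover. For $k\ge3$, the $k\times k$ lattice arises from a 3-connected planar graph by inserting the four corners into edges. By Lemma 12 in Appendix A and Proposition 7, a lattice with $\mathcal D=\emptyset$ is locally identifiable from any three boundary nodes other than the corners. A zero forcing set of this lattice has at least $k$ nodes.

### 5.2 Global identifiability

Theorem 1 assumes that the structure is known, and it leaves finitely many candidates. For the following graphs, one more port removes both limitations.

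**Definition 9 (Triangular mesh).** A *triangular mesh* is a plane graph with a family of triangular faces that covers all nodes and is connected through shared edges. The members of this family are the *mesh triangles*.

Planar triangulations and triangulated discs are triangular meshes.

**Theorem 2 (Four ports).** *Let $\mathcal G$ be a 4-connected triangular mesh, and let $\mathcal S$ consist of the four nodes of two mesh triangles that share an edge. The structure is globally identifiable if and only if at least one of the following conditions is satisfied:*

1. *$n\ge2$.*
2. *Every hidden node is joined to $\mathcal S$ by two edge-disjoint paths of reciprocal couplings.*

**Proof.** See Appendix B. ∎

Consider, for example, a generic network (1) on a 4-connected planar triangulation. Its $4\times4$ transfer function determines how many masses there are, how they are connected, and where the controllers act. There is no bound on the number of masses, on their degrees, or on the number and orders of the controllers. If all links are strictly proper, Condition (2) holds automatically.

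The fourth port allows any single node to be grounded without losing the conditions on the graph in Theorem 1. This restricts which combinations of hidden signals a competing model can attach to a node that has already been recovered. Two adjacent recovered nodes then isolate the third node of their triangle.

### 5.3 The number of ports

**Proposition 10 (Minimality).** *Consider a structure without directed links on a planar triangulation with $L\ge6$, with the ports placed arbitrarily.*

1. *With at most two ports, it is not locally identifiable.*
2. *With at most three ports, it is not globally identifiable if $n=1$ and $\mathcal G$ is 4-connected.*

**Proof.** For a generic model, $T$ is a sum of $nL$ terms $vv^{\top}/(s-\mu)$ with $v\in\mathbb C^{|\mathcal S|}$. With at most two ports, these terms contain at most $3nL$ numbers, whereas $N>n(4L-6)\ge3nL$. This proves (1).

For (2), number the ports first. For $k=1,2,\dots$, apply a Householder reflection on the coordinates $k+3,\dots,L$ that annihilates the entries $k+4,\dots,L$ in column $k$ of $A(0)$. These orthogonal similarities act only on hidden nodes, so they preserve $T$ and the leading coefficient. The result is a model on the band graph, with $jk\in\mathcal E'$ if and only if $0<|j-k|\le3$. This graph has $3L-6$ edges and a node of degree three. The new model thus has $N$ parameters and is not equivalent to the original one. ∎

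## 6 Consistency

Theorem 2 leads to consistent estimation of both topology and dynamics. Let $\bar N\ge N$ be a known bound. Fix distinct algebraic numbers $s_1,\dots,s_{2\bar N}$ on the imaginary axis, and let $h(M)$ collect the matrices $T(s_l)$. The *candidates* are the models with the given order and ports and at most $\bar N$ parameters for which the link denominators and $\det\Upsilon$ are nonzero at all $s_l$.

**Proposition 11 (Consistency).** *Let $M$ be a generic model whose structure satisfies the conditions for global identifiability in Theorem 2. Let the estimates $\hat h_t$ satisfy $\|\hat h_t-h(M)\|/\eta_t\to0$ with probability 1, where $0<\eta_t\to0$. Let $\hat M_t$ be any candidate with the fewest parameters subject to*
$$
\|h(\hat M_t)-\hat h_t\|\le\eta_t. \tag{5}
$$
*Then, with probability 1, $\hat M_t$ eventually has the true graph, link locations and link orders, up to renumbering and the orientation of the feedthroughs. Its parameters converge to the finite set of models with $N$ parameters that are equivalent to $M$.*

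**Proof.** See Appendix C. ∎

For a stable network, the estimates $\hat h_t$ can be obtained from standard frequency response experiments at the ports [17].

## 7 Discussion

If only models without directed links are considered, it suffices to excite one of the measured nodes. By (A.1) below, the residues of a generic $T$ are then symmetric matrices of rank one without zero entries, so one column determines $T$. A competing model that shares this column and has no more parameters is generic too, by the argument that opens Appendix B.2. Theorems 1 and 2 then hold with one actuator and with three and four sensors, respectively.

The results have limits. They hold for generic parameters, and identical components can make modes invisible at the ports. They use finite orders, which is why they do not contradict [1]. They give no bound on the sensitivity to noise, which we expect to be large for nodes far from the ports. Problem (5) is nonconvex, and we have no counterpart of the convex algorithm for full measurement in [16]. Finally, we do not know whether Theorem 2 extends to all 4-connected planar graphs.

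## 8 Conclusions

Generic mixed networks of finite order on sufficiently connected planar graphs are identifiable from a number of ports that does not depend on their size. Three ports on a face give local identifiability for 3-connected graphs. Four ports on two adjacent triangles give global identifiability for 4-connected triangular meshes, among all models with no more parameters. The directed links obstruct these results only at order one, and the obstruction is exactly a lack of paths of reciprocal couplings.

## Appendix A. Proofs of Proposition 7 and Theorem 1

Linear independence of the derivatives of $T$ is a Zariski-open condition defined over $\mathbb Q$. It therefore suffices to verify it at one complex parameter vector.

### A.1 Proof of Proposition 7

Assume in Steps 1–3 that all $n_{jk}=0$.

*Step 1: Weak coupling.* Perturb and rescale the lengths $\ell_{jk}$ so that they are integers and each node $k$ has a unique shortest path $\pi_\sigma(k)$ to each port $\sigma$. Let $d_\sigma(k)$ be its length. Subpaths of shortest paths are shortest, so each coupling is the first edge of some $\pi_\sigma(k)$. Write $\Upsilon_{jk}=\varepsilon^{\ell_{jk}}c_{jk}$ for $jk\in\mathcal E$. For $\varepsilon\ne0$, this is a linear change of parameters.

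Let the roots $\mu_{k,1},\dots,\mu_{k,n}$ of the polynomials $a_{kk}$ be all distinct. Fix $\mu=\mu_{k,m}$ and put $\mathcal O=\mathcal V\setminus\{k\}$. For $s$ near $\mu$ and small $\varepsilon$, the matrix $\Upsilon^{-1}$ differs by an analytic term from
$$
\frac{\phi\psi^{\top}}{a_{kk}-\Upsilon_{k\mathcal O}\Upsilon_{\mathcal O\mathcal O}^{-1}\Upsilon_{\mathcal Ok}},
$$
where $\phi_k=\psi_k=1$, $\phi_{\mathcal O}=-\Upsilon_{\mathcal O\mathcal O}^{-1}\Upsilon_{\mathcal Ok}$ and $\psi_{\mathcal O}^{\top}=-\Upsilon_{k\mathcal O}\Upsilon_{\mathcal O\mathcal O}^{-1}$.

The Neumann series expresses $\phi_\sigma$ and $\psi_\tau$ as sums over walks, in which the shortest path gives the lowest power of $\varepsilon$. Hence $T_{\sigma\tau}$ has a simple pole at $\mu+O(\varepsilon)$ with residue $\varepsilon^{d_\sigma(k)+d_\tau(k)}(R_{\sigma\tau}+O(\varepsilon))$, where
$$
R_{\sigma\tau}=\frac1{\dot a_{kk}(\mu)}
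\prod_{(j,l)\in\pi_\sigma(k)}\frac{-c_{lj}(\mu)}{a_{ll}(\mu)}
\prod_{(j,l)\in\pi_\tau(k)}\frac{-c_{jl}(\mu)}{a_{ll}(\mu)}. \tag{A.1}
$$
The dot denotes $d/ds$, and the steps $(j,l)$ point towards the port.

The poles and the rescaled residues are analytic in $\varepsilon$ and the parameters. Where the residues are nonzero, a variation that annihilates $T$ annihilates both. It thus suffices to find a point at which the map to the numbers $\mu_{k,m}$ and (A.1) has an injective derivative.

*Step 2: The symmetric part.* Take a point with $c_{jl}=c_{lj}$, at which no $c_{jl}$ vanishes at any $\mu_{k,m}$. Let $\delta$ be a variation in the kernel. It fixes the roots of every $a_{kk}$. By (A.1) with $k=\sigma=\tau$, it also fixes the leading coefficients at the ports. Thus $\delta a_{kk}=0$.

Write $\delta c_{lj}=\alpha_{jl}+\beta_{jl}$. Here $\alpha_{jl}=\alpha_{lj}$ is a polynomial of degree less than $n$, and $\beta_{jl}=-\beta_{lj}$ is a constant that vanishes on reciprocal couplings. Logarithmic differentiation of (A.1) with $\sigma=\tau$ gives
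$$
\sum_{(j,l)\in\pi_\sigma(k)}\frac{\alpha_{jl}(\mu_{k,m})}{c_{jl}(\mu_{k,m})}=0,\qquad m=1,\dots,n.
$$
By induction on $d_\sigma(k)$, $\alpha$ vanishes on all edges of $\pi_\sigma(k)$ after the first. On the first edge it then has $n$ roots, so it vanishes there too. Therefore $\alpha=0$.

*Step 3: The feedthroughs.* The equations with $\sigma\ne\tau$ now state that
$$
\xi_\sigma(k,m):=\sum_{(j,l)\in\pi_\sigma(k)}\frac{\beta_{jl}}{c_{jl}(\mu_{k,m})}\quad\text{does not depend on }\sigma. \tag{A.2}
$$
The coefficients of this linear system are rational in the $\mu_{k,m}$ and the coefficients of the $c_{jl}$. If it forces $\beta=0$ for one choice of these numbers, it does so for almost all choices.

Choose all $c_{jl}=1$. The common value in (A.2) is then a function $\xi(k)$ that vanishes at the ports. Every coupling is the first edge of some $\pi_\sigma(k)$, so $\beta_{jl}=\xi(j)-\xi(l)$ on all couplings. Thus $\xi$ is constant along reciprocal paths. Condition (2) gives $\xi=0$ and $\beta=0$.

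*Step 4: The strictly proper links.* Use partial fractions $\gamma/(s-\nu)$ of $G_{jk}$ as local coordinates. The functions $\partial T/\partial\gamma$ and $\gamma^{-1}\partial T/\partial\nu$ are
$$
\frac{B^{\top}\Upsilon^{-1}e_je_k^{\top}\Upsilon^{-1}B}{(s-\nu)^m},\qquad m=1,2.
$$
Let all $\gamma$ tend to zero, with the polynomial part generic. The limiting numerators are nonzero because $\mathcal G$ is connected. Choose the $\nu$ distinct, away from the zeros of these numerators and the poles of the limiting $\Upsilon^{-1}$.

In the limit, the two functions have poles of orders one and two at $\nu$, where all other derivatives are analytic. Together with Steps 1–3, this makes all limiting functions linearly independent. Independence persists for small nonzero $\gamma$. ∎

### A.2 Proof of Theorem 1

We use the following properties of Schnyder woods and their region vectors [6], [7, Chapter 2]; see also [8]. Let $\sigma_1,\sigma_2,\sigma_3$ lie on one face of a 3-connected plane graph. There are spanning trees $\mathcal T_p$ directed towards $\sigma_p$, $p=1,2,3$, and vectors $f(k)\in\mathbb Z^3$ with constant coordinate sum, such that:

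- **(S1)** Each edge lies in exactly one tree, or in exactly two trees with opposite directions.
- **(S2)** The three tree paths from a node $k$ pairwise share only $k$.
- **(S3)** Along an arc of $\mathcal T_p$, the coordinate $f_p$ strictly increases. If the edge lies in no other tree, both other coordinates strictly decrease. If it also lies in $\mathcal T_q$, then $f_q$ strictly decreases and the third coordinate is unchanged.

**Lemma 12 (Schnyder lengths).** *For the lengths $\ell_{jk}=\|f(j)-f(k)\|_\infty$, the paths in $\mathcal T_p$ are the unique shortest paths to $\sigma_p$. In particular, these lengths give a geodesic cover.*

**Proof.** By (S3) and the constant sum, a step along an arc of $\mathcal T_p$ increases $f_p$ by exactly its length. A step along an arc of another tree does not increase $f_p$. By (S1), any remaining step runs backwards along an edge that lies in one tree. It decreases one coordinate by its length and increases each of the other two by less.

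Hence a path from $k$ to $\sigma_p$ has length at least $f_p(\sigma_p)-f_p(k)$, with equality only for the path in $\mathcal T_p$. The trees cover all edges by (S1). ∎

Under Condition (2), Theorem 1 follows from Lemma 12 and Proposition 7.

For $n\ge2$, only Step 3 has to be replaced. Assign each coupling $e$ to one pair $(k,p)$ such that $e$ is the first edge of $\pi_{\sigma_p}(k)$. Put $m(1)=m(2)=1$ and $m(3)=2$, and choose
$$
c_e(s)=s-\mu_{k,m(p)}+\eta.
$$
Select for $e$ the equation $\xi_{\sigma_p}(k,m(p))=\xi_{\sigma_q}(k,m(p))$, where $q$ satisfies $m(q)\ne m(p)$. Multiply it by $\eta$ and let $\eta\to0$.

An edge contributes to the limit only if it is assigned to a pair $(k,\tilde p)$ with $m(\tilde p)=m(p)$. By (S2), the only such edge on the two paths is $e$, and it occurs once. The limiting equation is $\beta_e=0$. Hence (A.2) forces $\beta=0$ for small $\eta\ne0$.

Finally, let $n=1$ and suppose that Condition (2) fails. Then some nonempty set of hidden nodes is left by no reciprocal coupling. Let $C$ be diagonal, with a common nonzero value on this set and ones elsewhere. The matrices $C\Upsilon C^{-1}$ form infinitely many models with the same structure and the same $T$. ∎

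## Appendix B. Proof of Theorem 2

### B.1 Polynomial form and modes

Consider a generic model, with any structure. For each partial fraction $\gamma/(s-\nu)$ of $G_{jk}$, introduce a *link state* $l$, which is said to *feed* $j$. Nodes and link states together are called *vertices*. Define a polynomial matrix $P$ on the vertices. On the nodes it equals $A-G(\infty)$, and its other nonzero entries are
$$
P_{ll}=s-\nu,\qquad P_{lk}=1,\qquad P_{jl}=\gamma.
$$
Eliminating the link states from $P$ gives $\Upsilon$. We use the complex numbers $\nu$ and $\gamma$ as parameters in place of the coefficients of the strictly proper parts. The $N$ parameters remain algebraically independent.

Write $k\to j$ if $j\ne k$ and $P_{jk}\ne0$. Each coupling gives arcs in both directions, and each link state has one incoming and one outgoing arc. Put $n_k=n$ for a node and $n_k=1$ for a link state. Then $\deg P_{jk}<\min(n_j,n_k)$ for $j\ne k$.

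Let $\mathcal S\subseteq\mathcal F\subseteq\mathcal V$, and let $\mathcal H$ contain all vertices outside $\mathcal F$. Define
$$
\Phi=-P_{\mathcal H\mathcal H}^{-1}P_{\mathcal H\mathcal F},\qquad
\Lambda=P_{\mathcal F\mathcal F}+P_{\mathcal F\mathcal H}\Phi=\big((\Upsilon^{-1})_{\mathcal F\mathcal F}\big)^{-1}. \tag{B.1}
$$
By the degree bounds, $P_{\mathcal H\mathcal H}$ equals $\operatorname{diag}(s^{n_k})$ times a factor $I+O(1/s)$, on either side. Hence $P_{\mathcal H\mathcal H}^{-1}$, $\Phi$ and $P_{\mathcal F\mathcal H}P_{\mathcal H\mathcal H}^{-1}$ are strictly proper. *Reachability* refers to directed paths, possibly trivial, whose inner vertices lie in $\mathcal H$.

**Lemma 13 (Modes).** *Let $Z$ be the set of roots of $\det P_{\mathcal H\mathcal H}$.*

1. *All roots are simple. Hence there are null vectors $\phi(\mu)$ and $\psi(\mu)$ with*
$$
P_{\mathcal H\mathcal H}^{-1}=\sum_{\mu\in Z}\frac{\phi(\mu)\psi^{\top}(\mu)}{s-\mu}. \tag{B.2}
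$$
2. *Let $c$ be a polynomial row with $\deg c_k\le n_k$ and $c(\mu)\phi(\mu)=0$ for all $\mu\in Z$. Then $c=xP_{\mathcal H\mathcal H}$, where $x_k$ is the coefficient of $s^{n_k}$ in $c_k$. In particular, $c=0$ if all $\deg c_k<n_k$. The same holds for columns and $\psi$.*
3. *Put $y(\mu)=P_{\mathcal F\mathcal H}(\mu)\phi(\mu)$ and $z^{\top}(\mu)=\psi^{\top}(\mu)P_{\mathcal H\mathcal F}(\mu)$. Each $\mu$ is a root of $\det P_{\mathcal W\mathcal W}$ for exactly one strongly connected component $\mathcal W=\mathcal W_\mu$ of $\mathcal H$. The nonzero entries of $\phi(\mu)$ and $y(\mu)$ are exactly at the vertices reachable from $\mathcal W_\mu$. Those of $\psi(\mu)$ and $z(\mu)$ are exactly at the vertices from which $\mathcal W_\mu$ is reachable.*

*Parts (1) and (2) also hold for every subset of $\mathcal H$.*

**Proof.** (1) If all couplings, feedthroughs and residues $\gamma$ vanish, the determinant is the product of the diagonal entries. Its discriminant is therefore a nonzero polynomial in the parameters.

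(2) By (B.2), $cP_{\mathcal H\mathcal H}^{-1}$ has no poles. It tends to $x$ as $s\to\infty$, so it equals $x$.

(3) The determinant factors over the strongly connected components, so $\mathcal W_\mu$ is unique by (1). Let $\mathcal R\subseteq\mathcal H$ be the set reachable from $\mathcal W_\mu$. A null vector of $P_{\mathcal R\mathcal R}(\mu)$, extended by zeros, is a null vector of $P_{\mathcal H\mathcal H}(\mu)$. Thus the support $\mathcal U$ of $\phi(\mu)$ lies in $\mathcal R$. It meets $\mathcal W_\mu$, because $\mu$ is not a root for $\mathcal R\setminus\mathcal W_\mu$.

By (1) for $\mathcal U$, both $\mu$ and a suitable multiple of $\phi_{\mathcal U}$ are algebraic over the coefficients of $P_{\mathcal U\mathcal U}$. Let a vertex $k\notin\mathcal U$ receive an arc from $\mathcal U$. We claim that $P_{k\mathcal U}(\mu)\phi_{\mathcal U}\ne0$. If $k$ is a link state, this sum has a single nonzero term. If $k$ is a node, a nonzero entry of $P_{k\mathcal U}$ contains an additive parameter that occurs nowhere else in $P_{k\mathcal U}$ or $P_{\mathcal U\mathcal U}$. Algebraic independence then proves the claim.

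For $k\in\mathcal H$, the sum is zero because $\phi$ is a null vector. So no arc leads from $\mathcal U$ to $\mathcal H\setminus\mathcal U$, and $\mathcal U=\mathcal R$. For $k\in\mathcal F$, the claim gives the support of $y$. Transposition gives the rest. ∎

Since $\mathcal G$ is connected, $y(\mu)$ and $z(\mu)$ are nonzero. Hence the finite poles of $\Lambda$ are exactly the points of $Z$, with residues $-y(\mu)z^{\top}(\mu)$. The conclusions of Lemma 13 are preserved by constant diagonal similarities of $P$.

### B.2 Matched nodes

Assume Condition (1) or (2) of Theorem 2. Let $M$ be generic, and let $M'$ satisfy $N'\le N$ and $T'=T$. By Theorem 1, $\theta$ is algebraic over the Markov parameters of $T$, which lie in $\mathbb Q(\theta')$. Therefore $N'=N$, the model $M'$ is generic, and $\mathbb Q(\theta)$ and $\mathbb Q(\theta')$ have the same algebraic closure $\mathbb K\subset\mathbb C$.

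Differentiation with respect to a parameter of either model extends uniquely to a derivation of $\mathbb K$. We apply derivations to rational functions coefficientwise. If a derivation annihilates some numbers, it annihilates all numbers that are algebraic over them.

Call $\mathcal F\supseteq\mathcal S$ *matched* if it induces a connected subgraph of $\mathcal G$ and can be identified with a set of nodes of $M'$, fixing the ports, such that
$$
\Lambda'=C\Lambda C^{-1}. \tag{B.3}
$$
Here $C$ is an invertible diagonal matrix over $\mathbb K$ with ones at the ports. The set $\mathcal S$ is matched. We will enlarge a matched set $\mathcal F\ne\mathcal V$ by one node.

For $n\ge2$, let $b_{jk}=b_{kj}$ be the coefficient of $s^{n-1}$ in $a_{jk}$, $j\ne k$. For $j,k\in\mathcal F$, it is also the coefficient of $s^{n-1}$ in $\Lambda_{jk}$. As $b'$ is symmetric too, (B.3) gives $C_{jj}^2=C_{kk}^2$ along the couplings in $\mathcal F$. Hence $C^2=I$ for $n\ge2$.

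In B.2 and B.3, we replace $P$ by $CPC^{-1}$, with $C$ extended by ones. For $n\ge2$, this is again a generic model. Now $\Lambda'=\Lambda$ and $Z'=Z$, and we scale the null vectors of $M'$ such that $y'=y$ and $z'=z$.

**Lemma 14 (Grounding).** *Let $i\in\mathcal F$. Let $\delta$ be the derivation with respect to a coefficient of a coupling $a'_{iu'}$ with $u'\in\mathcal H'$, or with respect to the residue of a link state of $M'$ that feeds $i$. There are a polynomial row $c$ and a polynomial column $\tilde c$, indexed by the vertices $k\ne i$ of $M$, such that:*

1. *$c_k$ and $\tilde c_k$ have degree less than $n_k$. Moreover, $c_k=0$ unless $k\to i$, and $\tilde c_k=0$ unless $i\to k$.*
2. *At every $\mu\in Z$,*
$$
(\delta P'_{i\mathcal H'})\phi'=c_{\mathcal H}\phi,\qquad
\psi'^{\top}(\delta P'_{\mathcal H'i})=\psi^{\top}\tilde c_{\mathcal H}.
$$
3. *For $l\in\mathcal F\setminus\{i\}$, we have $(\delta P'_{i\mathcal H'})\Phi'_{\mathcal H'l}=c_l+c_{\mathcal H}\Phi_{\mathcal Hl}$.*
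4. *If $n\ge2$ and $k$ is a node, then $c_k$ and $\tilde c_k$ have the same coefficient of $s^{n-1}$.*

**Proof.** *Step 1: The grounded network.* Delete row and column $i$ from $\Upsilon$. The transfer function of this grounded network on $\mathcal F\setminus\{i\}$ is the inverse of the corresponding submatrix of $\Lambda=\Lambda'$. It is annihilated by $\delta$, since $\delta P'$ vanishes outside row and column $i$.

The graph $\mathcal G-i$ is planar and 3-connected, and it has three ports on one face. Indeed, one of the two port triangles survives unless $i$ belongs to both. In that case, the other three ports are neighbours of $i$ and lie on the new face. For $n\ge2$, Theorem 1 thus shows that $\delta$ annihilates all parameters of the grounded network.

For $n=1$, start from the original model. Suppose that the reciprocal couplings of $\mathcal G-i$ form $m$ components without a port. Connect these to the ports by a forest of $m$ couplings from $\mathcal D$. A complex diagonal similarity, with one factor for each such component, makes these couplings symmetric. The resulting structure satisfies Theorem 1 and has $m$ fewer parameters. These parameters are algebraically independent, since together with the $m$ factors they generate the old ones. Hence $\delta$ annihilates them.

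In both cases, $\delta$ annihilates $E\Upsilon E^{-1}$ outside row and column $i$, for some diagonal $E$ with ones at the ports. For $n\ge2$, we have $E=I$. For $l\in\mathcal F\setminus\{i\}$, the grounded transfer function from a port to $l$ is nonzero, and the similarity multiplies it by $E_{ll}$. Both versions are annihilated, so $\delta E_{ll}=0$. We may therefore take $E=I$ on $\mathcal F$.

*Step 2: The link states.* Extend $E$ to the link states so that each has an arc of weight one that is not incident with $i$. The poles $\nu$ of the links at $i$ belong to $Z=Z'$, which is annihilated because $\delta P'_{\mathcal H'\mathcal H'}=0$. Thus $\bar P=EPE^{-1}$ satisfies $\delta\bar P=0$ outside row and column $i$.

*Step 3: The null vectors.* Multiplying $\phi,\phi'$ by a common scalar and dividing $\psi,\psi'$ by it does not affect the claims. We may therefore assume that $\delta(E\phi)=0$ and $\delta(E^{-1}\psi)=0$. Since $\delta(\phi'\psi'^{\top})=0$, there is a scalar $\rho$ with $\delta\phi'=\rho\phi'$ and $\delta\psi'=-\rho\psi'$. Computing $\delta y_l$ and $\delta z_l$ in both models gives
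$$
\rho y_l=\rho z_l=0,\qquad l\in\mathcal F\setminus\{i\}.
$$
The component $\mathcal W_\mu$ of $M$ contains a node, or it is a single link state with at least one end different from $i$. As $\mathcal G-i$ is connected, Lemma 13(3) shows that some such $y_l$ or $z_l$ is nonzero. Hence $\rho=0$.

Take $c_k=E_{kk}\,\delta\bar P_{ik}$ and $\tilde c_k=E_{kk}^{-1}\delta\bar P_{ki}$. Parts (1) and (4) follow from the form of $P$. Parts (2) and (3) follow by applying $\delta$ to $y_i$, $z_i$ and $\Lambda_{il}$. ∎

### B.3 Matching one more node

Since $\mathcal G$ is 4-connected, all degrees are at least four and every triangle bounds a face. Some mesh triangles lie in $\mathcal F$ and some do not, so two triangles of different kinds share an edge $ij$. Let $u\notin\mathcal F$ be the third node of one of them. Then $u$ is the only common neighbour of $i$ and $j$ outside $\mathcal F$.

Let $q,i,j,p$ be consecutive neighbours in the cyclic order around $u$. They are distinct. Because triangles are faces, $p$ is not adjacent to $i$, and $q$ is not adjacent to $j$. After possibly exchanging $(i,q)$ with $(j,p)$,
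$$
\text{the common neighbours of $i$ and $p$ outside $\mathcal F$ lie in }\{u,q\}. \tag{B.4}
$$
To see this, suppose that $k$ is another such neighbour. The cycle $i,u,p,k$ separates $j$ from $q$, so all their common neighbours lie on it. Now $i\in\mathcal F$, and $k$ is not adjacent to $j$ by the uniqueness of $u$. Hence (B.4) holds after the exchange.

For a neighbour $u'\notin\mathcal F$ of $i$ in $\mathcal G'$ and $0\le m<n$, let $c^m$ and $\tilde c^m$ be given by Lemma 14 for the coefficient of $s^m$ in $a'_{iu'}$. Thus, on $Z$,
$$
\mu^m\phi'_{u'}=c^m_{\mathcal H}\phi,\qquad
\mu^m\psi'_{u'}=\psi^{\top}\tilde c^m_{\mathcal H}. \tag{B.5}
$$
For $k\in\mathcal H$, let $x^m_k$ be the coefficient of $s^{n_k-1}$ in $c^m_k$.

**Lemma 15 (Degrees).** *Let $n\ge2$. For every such $u'$, the rows $c^m$ vanish at all link states. Moreover, $x^m_u=0$ for $m\le n-2$, and $c_j^{n-1}=s^{n-1}c_j^0$.*

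**Proof.** Suppose that $c^m_k\ne0$ for a link state $k$, which then feeds $i$. At its pole $\nu$, the vector $\phi(\nu)$ is a multiple of $e_k$, and $y(\nu)$ is a multiple of $e_i$. By (B.5), $\phi'_{u'}(\nu)\ne0$. By Lemma 13(3), no node of $\mathcal F\setminus\{i\}$ is reachable from $u'$ in $M'$.

Consequently, $\psi'_{u'}(\mu)\ne0$ implies that $y(\mu)$ is a multiple of $e_i$. As $\mathcal G-i$ is connected, such a $\mu$ is the pole of a link state of $M$ that feeds $i$.

Let $\mathcal H_0$ be $\mathcal H$ without these link states. The column $\tilde c^0_{\mathcal H}$ is supported on $\mathcal H_0$, because $G_{ii}=0$. At each root of $\det P_{\mathcal H_0\mathcal H_0}$, the vector $\psi$ is supported on $\mathcal H_0$ too, and $\psi^{\top}\tilde c^0_{\mathcal H}=\psi'_{u'}=0$. Lemma 13(2) for $\mathcal H_0$ gives $\tilde c^0_{\mathcal H}=0$. Then $\psi'_{u'}$ vanishes on all of $Z$, which contradicts Lemma 13(2) for $M'$. This proves the first claim.

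Now let $m\le n-2$. For all vertices $l\ne i$,
$$
sc_l^m-c_l^{m+1}=x^mP_{\mathcal Hl}. \tag{B.6}
$$
For $l\in\mathcal H$, this follows from (B.5) and Lemma 13(2). For $l\in\mathcal F\setminus\{i\}$, Lemma 14(3) then gives $sc_l^m-c_l^{m+1}=-x^mP_{\mathcal H\mathcal H}\Phi_{\mathcal Hl}$, which is (B.6).

The row $x^m$ is supported on neighbours of $i$. Take $l=p$ in (B.6). The left side is zero, and (B.4) gives
$$
x_u^mP_{up}+x_q^mP_{qp}=0,
$$
where the second term may be absent. If both polynomials are nonzero, they are linearly independent, because they are generic and $n\ge2$. Hence $x_u^m=0$.

For $l=j$, the right side of (B.6) is $x_u^mP_{uj}=0$. This proves the last claim. ∎

**Lemma 16 (Common neighbour).** *The nodes $i$ and $j$ have a common neighbour $u'\notin\mathcal F$ in $\mathcal G'$.*

**Proof.** *Case $n=1$.* The coefficient of $s^{-1}$ in $\Lambda_{ij}$ is $-P_{i\mathcal H}P_{\mathcal Hj}$, and likewise for $M'$. Suppose that the claim fails. Then only link states from $j$ to $i$ contribute in $M'$. Let $Z_0$ be the set of their poles. For $\mu\in Z_0$, the residue of $\Lambda$ is $-\gamma'e_ie_j^{\top}$. Therefore
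$$
P_{i\mathcal H}P_{\mathcal Hj}=\sum_{\mu\in Z_0}P_{i\mathcal H}\phi(\mu)\psi^{\top}(\mu)P_{\mathcal Hj}. \tag{B.7}
$$
Also, $y_j(\mu)=0$ on $Z_0$, so $\phi_u(\mu)=0$ by Lemma 13(3).

Diagonal similarities preserve (B.7), so it holds for the original $M$. Differentiate it with respect to the parameter $a_{iu}$ of $M$. This derivation annihilates $P_{\mathcal H\mathcal H}$, $P_{\mathcal Hj}$ and $\phi\psi^{\top}$. The left side becomes $P_{uj}\ne0$ and the right side becomes zero, a contradiction.

*Case $n\ge2$.* The row $P'_{i\mathcal H'}$ is a linear combination of the rows $\delta P'_{i\mathcal H'}$ in Lemma 14. Since $y'_i=y_i$, Lemma 13(2) shows that $P_{i\mathcal H}$ is the same combination of the corresponding rows $c_{\mathcal H}$. As $b_{iu}\ne0$, one of these rows has $\deg c_u=n-1$.

That row cannot belong to a link state. For a link state, $\delta P'_{\mathcal H'i}=0$, so $\tilde c_{\mathcal H}=0$, contrary to Lemma 14(4). Thus it is a row $c^m$ for some neighbour $u'$ of $i$, and $m=n-1$ by Lemma 15. Lemmas 14(3) and 15 now give
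$$
s^{n-1}\Phi'_{u'j}=s^{n-1}c_j^0+c_{\mathcal H}^{n-1}\Phi_{\mathcal Hj}.
$$
For each node $k\in\mathcal H$, we have $\Phi_{kj}=-b_{kj}/s+O(s^{-2})$, and likewise in $M'$. Comparing the coefficients of $s^{n-2}$ gives
$$
b'_{u'j}=x_u^{n-1}b_{uj}\ne0.
$$
Hence $u'$ is adjacent to $j$. ∎

**Lemma 17 (Extension).** *If $u$ is identified with $u'$, then $\mathcal F\cup\{u\}$ is matched.*

**Proof.** Apply Lemma 14 at both $i$ and $j$. By Lemma 13(2), the two resulting representations (B.5) coincide. Hence $c^m_{\mathcal H}$ is supported on vertices with arcs to both $i$ and $j$, and $\tilde c^m_{\mathcal H}$ on vertices with arcs from both. In each case, $u$ is the only such vertex.

For $n=1$, the entries $c_u^0$ and $\tilde c_u^0$ are constants. For $n\ge2$ and $m\le n-2$, Lemmas 15 and 14(4) show that $c_u^m$ and $\tilde c_u^m$ have degree less than $n-1$. Lemma 13(2) then gives $c_u^{m+1}=sc_u^m$ and $\tilde c_u^{m+1}=s\tilde c_u^m$. All degrees are less than $n$, so $c_u^0$ and $\tilde c_u^0$ are again constants. Thus, for some $\alpha,\beta\in\mathbb K$,
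$$
\phi'_{u'}=\alpha\phi_u,\qquad\psi'_{u'}=\beta\psi_u\qquad\text{on }Z.
$$

Put $g=(P_{\mathcal H\mathcal H}^{-1})_{uu}$ and $\Psi=-P_{\mathcal F\mathcal H}P_{\mathcal H\mathcal H}^{-1}e_u$. Strictly proper functions with simple poles are determined by their residues. Therefore $g'=\alpha\beta g$, $\Psi'=\beta\Psi$ and $\Phi'_{u'\mathcal F}=\alpha\Phi_{u\mathcal F}$. Both $s^ng$ and $s^ng'$ tend to one, so $\alpha\beta=1$.

The block of $\Upsilon^{-1}$ on $\mathcal F\cup\{u\}$ is
$$
\begin{bmatrix}
\Lambda^{-1}&\Lambda^{-1}\Psi\\
\Phi_{u\mathcal F}\Lambda^{-1}&g+\Phi_{u\mathcal F}\Lambda^{-1}\Psi
\end{bmatrix}.
$$
The block of $M'$ is obtained from it by the similarity $\operatorname{diag}(I,\alpha)$. ∎

### B.4 Completion of the proof

*Sufficiency.* By Lemma 17 and induction, $\mathcal F=\mathcal V$ is matched. Then $\Lambda=\Upsilon$ has polynomial diagonal entries, and so has $\Lambda'$. Suppose that $M'$ has further nodes. One of them is adjacent to some $i\in\mathcal F$. By Lemma 13(3), the roots belonging to its strongly connected component are poles of $\Lambda'_{ii}$, a contradiction. Hence, for the original model,
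$$
\Upsilon'=C\Upsilon C^{-1}.
$$
For $n\ge2$, we have shown that $C^2=I$, so the models are equivalent.

Let $n=1$. Both models are generic, so they have the same graph and the same orders $n_{jk}$. As $N'=N$, they also have equally many reciprocal couplings. Partition the nodes according to the value of $C_{kk}^2$, and suppose that there are $m+1\ge2$ classes. One class contains all ports, and its value is one.

Couplings within a class keep their type. By Condition (2), each class is left by at least two reciprocal couplings of $M$. Thus at least $m+1$ reciprocal couplings join different classes, and none of them is reciprocal in $M'$. Conversely, a coupling $jk\in\mathcal D$ becomes reciprocal only if
$$
\Upsilon_{jk}(\infty)/\Upsilon_{kj}(\infty)=C_{kk}^2/C_{jj}^2.
$$
The left sides are algebraically independent, while the right sides lie in a field generated by $m$ numbers. So at most $m$ couplings become reciprocal, a contradiction. Hence $C^2=I$.

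*Necessity.* Let $n=1$ and suppose that Condition (2) fails. By Menger's theorem, some nonempty set of hidden nodes is left by at most one reciprocal coupling. As $\mathcal G$ is 4-connected, it is also left by a coupling $jk\in\mathcal D$.

Take a generic model with $\Upsilon_{jk}(\infty)/\Upsilon_{kj}(\infty)>0$. A diagonal similarity with a real factor different from $\pm1$ on this set makes the coupling $jk$ reciprocal. It preserves $T$ and destroys at most one reciprocal coupling, so the new model has at most $N$ parameters.

The diagonal entries are distinct and unchanged, which rules out a nontrivial renumbering. Since $|\Upsilon_{jk}(\infty)|$ has changed, the two models are not equivalent. ∎

## Appendix C. Proof of Proposition 11

Each entry of the transfer function of a candidate is strictly proper and has degree at most $\bar N$. Its values at $2\bar N$ points determine it through linear interpolation equations. Hence $h$ determines $T$, and by Theorem 1 the entries of $h(M)$ have transcendence degree $N$.

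With probability 1, $M$ eventually satisfies (5). From then on, $\hat M_t$ has at most $N$ parameters, and $h(\hat M_t)\to h(M)$. There are finitely many structures up to renumbering. Consider one that is selected infinitely often, and let $X'$ be the complex Zariski closure of the image of its map $\theta'\mapsto h$.

The variety $X'$ is irreducible, is defined over $\bar{\mathbb Q}$, has dimension at most $N'\le N$, and contains $h(M)$. Hence $\dim X'=N'=N$, and $h(M)$ is a generic point of $X'$. Every element of $\bar{\mathbb Q}(\theta')$ therefore satisfies a monic polynomial equation whose coefficients are rational functions on $X'$ that are regular at $h(M)$.

Apply this to the parameters themselves. Apply it also to the reciprocals of the leading coefficients at the ports, and of the link denominators and $\det\Upsilon'$ at the points $s_l$. All these quantities stay bounded as $h(\hat M_t)\to h(M)$. The estimates with this structure are thus bounded, and each of their limit points is a candidate with $T'=T$.

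By Theorem 2 and the start of Appendix B.2, such a candidate is generic and equivalent to $M$. This proves both claims. ∎
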